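# LOCAL WORD-OF-MOUTH COMMUNICATION AND THE EFFICIENCY OF SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

This paper places the word-of-mouth model of Ellison and Fudenberg [1995] on a $d$-dimensional lattice of finite villages that share a common payoff shock. Suppose that villages are large and that players reconsider their choices with probability at most one-half per period. Then, apart from a boundary case, inefficient herding cannot occur. Everyone eventually adopts the better technology if the power mean of order $-1/d$ of the worse technology's growth factor when rare is below one, and both technologies persist if it is above one. For parameters at which the better technology can spread from a small share, we find how the time to eliminate the worse one grows with village size. We also show that with large villages a little long-distance communication can replace efficient learning by permanent diversity.

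## I. INTRODUCTION

A farmer choosing between two seeds hears about them from a few nearby farmers, while the weather that determines which seed does better is shared by a whole region. Many choices of technology combine local information with common shocks in this way. This paper asks whether a population in this position learns to use the better technology.

Ellison and Fudenberg [1995] answer the question for a population without geography. In their model a continuum of players occasionally hear from $N$ randomly chosen others and adopt the technology with the higher average reported payoff. The share of a rare technology is multiplied in each period by a random growth factor, and the technology recovers if the geometric mean of that factor exceeds one. Depending on $N$, the population may herd on the worse technology, learn the better one, or use both forever.

We keep their shocks and their decision rule, and change who talks to whom. Players live in villages of $M$ people at the points of a $d$-dimensional lattice, and talk to people in their own and adjacent villages. Over any fixed horizon this model converges to theirs as $M$ grows. Its long-run behavior is nevertheless different, however large the villages are.

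Our main result, in Section V, concerns large villages whose members reconsider with probability at most one-half. Leaving aside a boundary case, only two outcomes remain. If the power mean of order $-1/d$ of the worse technology's growth factor is below one, every player eventually uses the better technology. If it is above one, both persist. On a line the relevant mean is the harmonic mean, and the geometric mean appears only as $d\to\infty$. Efficient learning therefore takes over the whole of the herding region and part of the diversity region.

The reason is that a run of bad shocks reduces a technology's following exponentially fast, whereas scattered survivors can reach only about $t^d$ villages in $t$ periods. Losses thus count for more than they do in a well-mixed population. The better technology suffers such runs too, and the main task is to show that it is the one that remains.

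Section IV treats $N=1$, where learning is efficient for every village size and every degree of inertia. Section VI studies the time that learning takes and the effect of long-distance conversations. Two cases besides the boundary are left open: parameters in the well-mixed herding region with $N\ge2$, which require a reconsideration probability above one-half, and conformity when the technologies are equally good.

Earlier models of learning from neighbors include Ellison and Fudenberg [1993], which has a continuum of players with location-dependent payoffs, and Bala and Goyal [1998] and Chatterjee and Xu [2004], which obtain efficient learning without common shocks. Banerjee and Fudenberg [2004], Celis, Krafft, and Vishnoi [2017], and Lazarsfeld and Alistarh [2023] retain sampling from the whole population. The geometric-mean criterion is also standard in ecology, from Lewontin and Cohen [1969] to Benaïm and Schreiber [2019]. The idea that space can remove dependence on initial shares appears in Durrett and Levin [1994].

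The closest work is in physics and probability. Vojta and Hoyos [2015] use a nonrigorous renormalization argument to predict the exponent $1/d$ for the contact process in a fluctuating environment, and the comparison of exponential decline with polynomial recovery is theirs. Kesten, Sidoravicius, and Vares [2022] and Hilário et al. [2023] prove that planar oriented percolation survives sufficiently rare bad layers. Our first lemma uses a multiscale argument of that kind. These papers study a single population with monotone dynamics. Our model has two competitors, each immune to bad shocks wherever it has no rival, and the probability of choosing a technology need not increase with the number of its users in the sample.

## II. THE MODEL

There is a village of $M$ players at each point of $\mathbb Z^d$. Distances are measured in the maximum norm, and $B(R)=\{v:|v|\le R\}$. The neighborhood of a village consists of the $3^d$ villages within distance one of it. Each player uses technology $f$ or $g$. At date 0 the players use $g$ independently with probability $x_0\in(0,1)$.

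In each period a common shock favors $g$ with probability $p\in[\frac12,1)$ and favors $f$ otherwise. The shocks are independent over time. Each player independently reconsiders with probability $\alpha\in(0,1)$. She then draws $N\ge1$ players uniformly, with replacement, from her neighborhood and pools their reports with her own experience. Among the technologies represented, she picks the one with the higher average payoff.

Each observation has an independent normal error, as if each conversation concerned a separate occasion of use. (With a continuum of players this convention makes no difference.) Let $\eta\in(0,\infty)$ be the ratio of the common payoff difference to the standard deviation of the error. If $k$ of a player's $N+1$ observations concern a given technology, she chooses it with probability

$$\pi_k^\pm=\Phi\Big(\pm\eta\sqrt{k(N+1-k)/(N+1)}\Big)\quad(1\le k\le N),\qquad \pi_0^\pm=0,\quad\pi_{N+1}^\pm=1,$$

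where $\Phi$ is the standard normal distribution function and the sign is positive when the shock favors that technology. Put

$$q^\pm=\pi_1^\pm,\qquad \gamma_\pm=1-\alpha+\alpha(N+1)q^\pm .$$

The numbers $\gamma_\pm$ are the growth factors of a rare technology. Note that $\gamma_+>1$ and $\gamma_+>\gamma_-$.

Fix a technology. Let $z(v)$ be its share in village $v$, let $\bar z(v)$ be its share in the neighborhood of $v$, and let $\mu(v)$ be its expected share in $v$ next period, given the shock. For a random member of $v$, $k$ is the sum of a Bernoulli $(z(v))$ and a binomial $(N,\bar z(v))$ variable. Since $z\le3^d\bar z$,

$$\mu=(1-\alpha+\alpha q^\pm)z+\alpha Nq^\pm\bar z+O(\bar z^2),\qquad \mu\ge\chi\bar z,\tag{1}$$

where $\chi=\alpha\min_{k\ge1}\pi_k^->0$. Call a quantity *negligible* if it vanishes faster than every power of $1/M$. Choices are independent given the configuration and the shock, so Hoeffding's inequality gives

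$$\text{Prob}\big(|\text{next share in }v-\mu(v)|>M^{-1/3}\big)\text{ is negligible.}\tag{2}$$

Let $x_t$ be the probability, conditional on the shocks, that a given player uses $g$ at date $t$. This is the aggregate share of $g$, that is, the limit of its share in large cubes. We distinguish three outcomes.

- There is *efficient social learning* if, with probability one, each player uses $g$ from some date on. This implies that $x_t\to1$.
- There is *inefficient herding* if $x_t\to0$ with positive probability.
- There is *diversity* if both technologies persist. A technology *persists* if for each $\epsilon>0$ there is a $\delta>0$ such that, with probability one, the dates on which its aggregate share is below $\delta$ have upper limiting frequency at most $\epsilon$.

Finally, define

$$\Lambda_f(s)=p\gamma_-^{-s}+(1-p)\gamma_+^{-s},\qquad\Lambda_g(s)=p\gamma_+^{-s}+(1-p)\gamma_-^{-s},$$

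and let $\kappa=\sup\{s\ge0:\Lambda_f(s)\le1\}\in[0,\infty]$. By strict convexity, $\Lambda_f<1$ on $(0,\kappa)$ and $\Lambda_f>1$ beyond $\kappa$. For $s>0$ we have $\Lambda_g(s)\le\Lambda_f(s)$, strictly if $p>\frac12$. The power mean of order $-1/d$ of $f$'s growth factor is

$$G_d=\Lambda_f(1/d)^{-d}.$$

It increases with $d$ to the geometric mean $G_\infty=\gamma_-^p\gamma_+^{1-p}$.

In this notation, Theorem 2 of Ellison and Fudenberg [1995] says that the well-mixed population exhibits inefficient herding if $\gamma_+^p\gamma_-^{1-p}<1$, efficient learning if $G_\infty<1<\gamma_+^p\gamma_-^{1-p}$, and convergence to neither endpoint if $G_\infty>1$.

## III. BAD SPELLS AND RECOVERY: THREE LEMMAS

Put $K=\lceil(\log M)^2\rceil$. A technology is *established* in a set of villages if its share is at least $K^{-4}$ in each of them. A set is *solid* if everyone in it uses $g$. Because a player cannot adopt what she has not heard about, the radius of a solid cube falls by at most one per period.

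**LEMMA 1.** Let $i\in\{f,g\}$ and $s>0$ satisfy $\Lambda_i(s)<1$.

(a) If $ds>1$, then $i$ persists for all large $M$.

(b) Let $a>0$ satisfy $a(1-ds)<s$. There is a $\zeta>0$ such that the following holds for each $\xi\in(0,\zeta)$ and all large $M$, with $L=\lceil M^a\rceil$ and $T=\lceil M^\xi\rceil L$. From any configuration in which $i$ is established in $B(L)$, with probability at least $1-M^{-\zeta}$ it is established in $B(4L)$ on at least $L/(4K)$ of the dates in $[T-L,\,T-L/2]$.

**LEMMA 2.** Let $s>0$ satisfy $\Lambda_f(s)>1$, let $a>0$, and put $L=\lceil M^a\rceil$. From any configuration in which $g$ is established in $B(4L)$, the probability that $B(3L)$ is solid $K$ periods later is at least $M^{-s(1+ad)-o(1)}$, uniformly in the configuration.

**LEMMA 3.** There is a constant $C_d$, depending only on $d$, with the following property. Let $L$ and $A$ be positive integers and let $0<y<1/C_d$. Suppose that from every configuration in which $B(L)$ is solid, $B(2L)$ is solid $AL$ periods later with probability at least $1-yA^{-2d-2}$. Then there is efficient social learning. Moreover, from every such configuration, with probability at least $1-C_dy$ village 0 is solid at all dates from $4A^2L$ on.

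*Remark.* The proofs are in the appendices. For an intuition, suppose that $0<\kappa<\infty$. A spell of shocks that divides the share of $f$ by $D$ begins about once in $D^\kappa$ periods. A cube of radius $L$ holds about $ML^d$ players, so the wait for a spell that removes $f$ from it is about $(ML^d)^\kappa$. Recolonizing the cube takes about $L$ periods. For large $L$ removal is the faster process when $d\kappa<1$, which is the condition $G_d<1$.

A spell removes $f$ only where $g$ is present, however, and $g$ has bad spells of its own. Indeed $g$ may also fail the condition in Lemma 1(a). Part (b) says that $g$ still holds its ground up to a scale that is a power of $M$. Since $\Lambda_g<\Lambda_f$, there are scales at which $f$ is removed and $g$ is not. Lemma 3 shows that a victory at one such scale is permanent.

## IV. EFFICIENT LEARNING WITH A SINGLE REPORT

We begin with $N=1$, for which the well-mixed population can herd on $f$ whenever $p$ is close to one-half. This case needs none of the lemmas. The process is a biased voter model, as in Bramson and Griffeath [1981], except that the bias changes sign at random.

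**THEOREM 1.** If $N=1$ and $p>\frac12$, there is efficient social learning for all $d$, $M$, $\alpha$, and $\eta$.

*Proof of Theorem 1.* Averaging over the shock, a reconsidering player who hears about the other technology chooses $g$ with probability $\bar q=pq^++(1-p)q^->\frac12$. Fix a village $v_0$ and a number $\rho$ with $(1-\bar q)/\bar q<\rho<1$. Give a player $i$ in village $v$ the weight $w_i=\rho^{|v-v_0|}$. Let $W_t$ be the total weight of the $f$-users and $\overline W<\infty$ the total weight of all players. Sampling is symmetric, so

$$E[W_{t+1}-W_t\mid\text{past}]=\frac{\alpha}{3^dM}\sum_{(i,j)}\big[(1-\bar q)w_j-\bar qw_i\big],$$

where the sum is over neighboring pairs in which $i$ uses $f$ and $j$ uses $g$. Every term is negative, because $w_j\le w_i/\rho$.

Hence $W_t$ is a bounded supermartingale, and each neighboring pair disagrees on a finite expected number of dates. A player who agrees with all her neighbors does not switch. So with probability one every player settles on a technology, and all settle on the same one. Given the initial configuration, they settle on $f$ with probability at most $W_0/\overline W$. The initial configuration almost surely contains arbitrarily large solid cubes, and placing $v_0$ at their centers makes this bound arbitrarily small. QED

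## V. EFFICIENT SOCIAL LEARNING VERSUS DIVERSITY

We now allow any sample size. The condition

$$\gamma_+^p\gamma_-^{1-p}>1\tag{3}$$

says that $g$ can spread from a small share in a well-mixed population.

**THEOREM 2.**

(i) If $G_d>1$, there is diversity for all sufficiently large $M$.

(ii) Suppose that $p>\frac12$, and that $\alpha\le\frac12$ or (3) holds. If $G_d<1$, there is efficient social learning for all sufficiently large $M$.

In particular, if $p>\frac12$, $\alpha\le\frac12$, and $G_d\ne1$, there is no inefficient herding for large $M$.

*Proof of Theorem 2.* (i) Since $\Lambda_f(1/d)<1$, some $s>1/d$ has $\Lambda_g(s)\le\Lambda_f(s)<1$. Apply Lemma 1(a) to each technology.

(ii) Theorem 1 covers $N=1$. If $N\ge2$ and $\alpha\le\frac12$, then

$$\gamma_+\gamma_-=(1-\alpha)(1+\alpha N)+\alpha^2(N+1)^2q^+q^->1,$$

which implies (3). So we may assume (3).

Since $G_d<1$, we have $\kappa<1/d$. If $\kappa>0$, then $\Lambda_g(\kappa)<\Lambda_f(\kappa)=1$. If $\kappa=0$, then (3) gives $\Lambda_g'(0)<0$. In both cases $\Lambda_g<1$ immediately to the right of $\kappa$. Choose $s_1$, $s_2$, and $a$ with

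$$\kappa<s_1<s_2<\frac1d,\qquad\Lambda_g(s_2)<1,\qquad\frac{s_1}{1-ds_1}<a<\frac{s_2}{1-ds_2}.\tag{4}$$

Apply Lemma 1(b) to $g$ with $s=s_2$, taking $\xi<\zeta/(2d+2)$.

Start from any configuration in which $g$ is established in $B(L)$. An *attempt* begins on the first date in $[T-L,T-L/2]$ at which $g$ is established in $B(4L)$. Each later attempt begins on the first such date at least $K$ periods after the previous attempt began. An attempt succeeds if $B(3L)$ is solid $K$ periods later.

By Lemma 1(b), with probability at least $1-M^{-\zeta}$ there are at least $L/(4K^2)$ attempts. By Lemma 2, each succeeds with probability at least $M^{-s_1(1+ad)-o(1)}$, conditional on the past. Since (4) gives $a>s_1(1+ad)$, the probability that this many attempts are made and all fail is negligible. A success makes $B(3L)$ solid at a date in $[T-L,T]$. Therefore, for large $M$,

$$\text{Prob}\big(B(2L)\text{ is solid at date }T\big)\ge1-2M^{-\zeta}.\tag{5}$$

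This holds in particular if $B(L)$ is initially solid. Lemma 3 now applies with $A=\lceil M^\xi\rceil$ and $y=2M^{-\zeta}A^{2d+2}$, which tends to zero. QED

The table evaluates the conditions for $\alpha=0.5$, $p=0.6$, and $\eta=2$. The last two rows are for large villages.

| | $N=1$ | $N=2$ | $N=3,4$ | $N=5,\dots,9$ | $N=10$ |
|---|---|---|---|---|---|
| Well mixed | herding | efficient | diversity | diversity | diversity |
| Plane | efficient | efficient | efficient | diversity | diversity |
| Line | efficient | efficient | efficient | efficient | diversity |

Local communication also removes the need for fine tuning. In a well-mixed population a sample size is efficient for every $p>\frac12$ only if it solves the equation $\gamma_+\gamma_-=1$. On the lattice, with $\alpha\le\frac12$, the inequality $\gamma_+^{-1/d}+\gamma_-^{-1/d}\ge2$ suffices, although the village size required may depend on $p$.

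## VI. THE SPEED AND RANGE OF COMMUNICATION

### 1. The Time Needed to Learn

Let $T_M$ be the last date at which someone in village 0 uses $f$, or 1 if no one there uses it after date 0.

**THEOREM 3.** Suppose that $p>\frac12$, $G_d<1$, and (3) holds. Then as $M\to\infty$,

$$\frac{\log T_M}{\log M}\to\frac{\kappa}{1-d\kappa}\quad\text{in probability.}$$

*Proof of Theorem 3.* With probability tending to one, both technologies are initially established in any given cube whose radius is a fixed power of $M$. By (5) and Lemma 3, with probability tending to one we have $T_M\le T+4A^2L\le M^{a+3\xi}$. In (4) we can take $a$ arbitrarily close to $\kappa/(1-d\kappa)$, and $\xi$ can be arbitrarily small. This proves the upper bound.

The lower bound is trivial if $\kappa=0$. Otherwise let $0<a<\kappa/(1-d\kappa)$, and choose $s\in(0,\kappa)$ with $a(1-ds)<s$. Lemma 1(b), applied to $f$, gives $T_M\ge T-L\ge M^a$ with probability tending to one. QED

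The exponent is zero where the well-mixed population learns efficiently, and it diverges as $G_d$ rises to one. In the example above, on the plane, it is about 0.16 for $N=3$ and 1.8 for $N=4$. One more conversation can thus delay the end of diffusion greatly without changing its outcome.

### 2. Long-Distance Conversations

Suppose now that each conversation is, independently with probability $\omega$, with a random member of the whole population, who uses $g$ with probability $x_t$.

**THEOREM 4.** If $G_\infty>1$, there is an $\omega_0>0$ such that for each $\omega\in(0,\omega_0)$ there is diversity for all sufficiently large $M$.

The proof is at the end of Appendix 1. Consider $p>\frac12$ and $G_d<1<G_\infty$, in which case (3) holds automatically. Fix a small $\omega>0$ and let villages be large. With purely local conversation everyone adopts $g$. Redirecting a fraction $\omega$ of the conversations to strangers keeps $f$ in use forever, because it lets the few users who survive a bad spell start new groups of users everywhere.

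## VII. CONCLUSION

Under common shocks, the long-run outcome of word-of-mouth learning depends on how fast the set of people a rumor can reach grows, as well as on how many people each player consults. On a lattice of large villages with moderate inertia, this removes inefficient herding and replaces the geometric mean by the power mean of order $-1/d$, apart from the boundary case $G_d=1$. Ellison and Fudenberg found that limiting the amount of communication can improve social learning. Our results show that limiting its range can do so too.

## APPENDIX 1: PROOFS OF LEMMA 1 AND THEOREM 4

Throughout, $M$ is large, $C$ is a positive constant that does not depend on $M$ or on the configuration, and $\beta$ is a deterministic negligible quantity. Shares refer to technology $i$, and $\gamma_t\in\{\gamma_+,\gamma_-\}$ is its growth factor in period $t$. Steps 1–3 compare the model with a percolation process, Step 4 analyzes that process, and Steps 5 and 6 prove the lemma.

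**Step 1. One period.** Choose $\epsilon>0$ and $s'>s$ so that $\hat\gamma_t=(1-\epsilon)^4\gamma_t$ satisfies $E\hat\gamma^{-s'}<1$. Then $\rho=E\hat\gamma^{-s}<1$ as well.

Partition $\mathbb Z^d$ into a regular grid of translates of $B(\ell-1)$, called *patches*. On the patch $B(\ell-1)$ put $w(v)=\prod_j\cos(\pi v_j/2\ell)$, and put $w=0$ elsewhere. On the patch the neighborhood average of $w$ is $\bar w=[(1+2\cos(\pi/2\ell))/3]^dw$. Fix $\ell$ so that $\bar w\ge(1-\epsilon)w$.

Let $Y=M\sum_vw(v)z(v)$, and let $Y'$ be its value next period. Given the shock and the configuration,

$$EY'\ge\min\{(1-\epsilon)^2\gamma_tY,\ M/C\}.$$

Indeed, if $\bar z$ is below a small constant throughout the patch, the first bound follows from the expansion in (1) and $\sum w\bar z=\sum\bar wz$. Otherwise $\mu\ge\chi\bar z$ gives the second.

Put $\psi(y)=\min\{(y-K^{-2})^+,1\}$. We claim that for $K\le n\le\gamma_+M/K$,

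$$E\psi(Y'/n)\ge(1-\beta)\,\psi\big((1-\epsilon)EY'/n\big)\ge(1-\beta)\,\psi\big((1-\epsilon)^3\gamma_tY/n\big).\tag{A1}$$

The second inequality holds because $\psi((1-\epsilon)M/(Cn))=1$. For the first, note that $Y'$ is a sum of independent variables in $[0,1]$. If $EY'\ge n/4$, the Chernoff bound gives $\text{Prob}(Y'<(1-\epsilon)EY')\le e^{-\epsilon^2K/8}$, which is negligible. If $EY'<n/4$, then removing one summand at a time and using Chebyshev's inequality gives

$$E[Y';Y'>n]\le EY'\cdot\text{Prob}(Y'>n-1)\le\epsilon EY'.$$

Hence $E\psi(Y'/n)\ge(1-\epsilon)EY'/n-K^{-2}$, and (A1) follows.

**Step 2. One round.** Divide time into consecutive *rounds*, each with three parts. The first part is a single period. In the second part we restart the clock and define

$$n_0=M/K^5,\qquad n_{t+1}=\max\{K,\hat\gamma_tn_t\},$$

stopping at the first time $\nu$ with $n_\nu\ge M/K$. The third part lasts $2\ell$ periods. The round has length $\tau=1+\nu+2\ell$, which depends only on the shocks.

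During the second part,

$$\psi\big((1-\epsilon)^3\gamma_tY/n_{t+1}\big)\ge\frac{\hat\gamma_tn_t}{n_{t+1}}\,\psi(Y/n_t).$$

This is immediate if $n_{t+1}=\hat\gamma_tn_t$ or $Y=0$. Otherwise $n_{t+1}=K$ and $Y\ge1/C$, so $(1-\epsilon)^3\gamma_tY/K-K^{-2}\ge\hat\gamma_tY/K$, which suffices.

Write $\Gamma_t=\hat\gamma_0\cdots\hat\gamma_{t-1}$. Combining this inequality with (A1) gives, conditional on the shocks,

$$E\psi(Y_\nu/n_\nu)\ge(1-\beta)^\nu\,r\,\psi(Y_0/n_0),\qquad r=\frac{n_0\Gamma_\nu}{n_\nu}=\min\Big\{1,\min_{1\le t\le\nu}\frac{n_0\Gamma_t}{K}\Big\}.\tag{A2}$$

Call a patch *occupied* if $i$ is established in it. Suppose that a patch is occupied, or adjacent to an occupied patch, when the round begins. By (1) and (2), after the first period it has $Y_0\ge2n_0$ with probability at least $1-\beta$. If $\psi(Y_\nu/n_\nu)>0$, then $Y_\nu>M/K^3$, so some village in the patch has share at least $K^{-3}/C$. By (1) and (2), the last $2\ell$ periods then leave the patch occupied with probability at least $1-\beta$. So the patch ends the round occupied with probability at least

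$$c=(1-\beta)^{\nu+2}r.$$

This bound holds whatever happens outside the patch after the first period.

The pairs $(\tau_j,c_j)$ for successive rounds are i.i.d. Markov's inequality gives $\text{Prob}(\nu>t)\le K^{4s}\rho^t$, so $E\tau<\infty$ and $\text{Prob}(\tau>K)$ is negligible. Both $r^{-s}-1$ and the indicator of $\{r<1\}$ are at most $(K/n_0)^s\sum_{t\ge1}\Gamma_t^{-s}$, whose mean is $M^{-s+o(1)}$. In the same way $Er^{-s'}\le2$. Every fixed moment of $(1-\beta)^{-s(\nu+2)}-1$ is negligible. Using Hölder's inequality for the first bound, we obtain

$$Ec^{-s}\le1+M^{-s+o(1)},\qquad\text{Prob}(c<1-M^{-H})\le M^{-s+o(1)}\ \text{ for each fixed }H.\tag{A3}$$

**Step 3. Comparison with percolation.** Index the patches by $\mathbb Z^d$. Given the shocks, declare each pair $(v,j)$ *open*, independently, with probability $c_j$. Let $O_0$ be the set of initially occupied patches. Let $O_j$ consist of the $v$ within distance one of $O_{j-1}$ for which $(v,j)$ is open. We claim that, given the shocks, the occupied set after round $j$ stochastically dominates $O_j$.

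Consider one round. For $t\ge1$, let $V_t^v$ be the smallest probability that patch $v$ ends the round occupied, given its own configuration after $t$ periods, when an adversary sets the outside configuration in every remaining period. In the actual process $V_t^v$ is a submartingale. Given the past, its next values in different patches are independent.

Let $F$ be an increasing function of the occupancy of finitely many patches, and let $\tilde F$ be its multilinear extension, which is also increasing. Then $\tilde F(V_t)$ is a submartingale that ends at $F$, so $EF\ge\tilde F(EV_1)$. By Step 2, $EV_1^v\ge c$ for every $v$ within distance one of an occupied patch. This proves the claim for one round. The percolation transition is monotone, so the claim follows by induction.

It is convenient to read paths backward. We refer to the index $j$ as a *layer*. Let a layer map a set $D$ to the set of sites within distance one of an open site of $D$. If $D_J$ is obtained from $\{v\}$ by applying layers $J,J-1,\dots,1$, then

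$$v\in O_J\iff D_J\cap O_0\ne\emptyset.\tag{A4}$$

The reversed layers are again i.i.d., and we extend them to an infinite sequence by independent copies.

**Step 4. Changing the scale.** We study the backward process. Fix a large integer $\lambda$, and put $m=4\lambda$ and $b=\lceil\lambda^d/(2\cdot5^d)\rceil-1\ge2$. Partition the sites into nested cubes of side $\lambda^k$, called *$k$-boxes*. Distances between $k$-boxes are measured in boxes. A set *fills* a 0-box if it contains it, and fills a $(k+1)$-box if it fills at least half of its $k$-boxes.

A *trial* at a filled $k$-box, over a given stretch of layers, runs the process from the part of the current set in that box, using only sites in $k$-boxes within distance two. It succeeds if it ends by filling every $k$-box within distance one. Given the $c_j$ and the past, trials at distance five or more are independent.

We shall divide the layers into i.i.d. *$k$-intervals* $I$, ending at stopping times. Each will carry a number $c(I)>0$, determined by its layers' values of $c_j$, such that any trial at a filled $k$-box over $I$ succeeds with conditional probability at least $c(I)$. A 0-interval is a single layer, with $c(I)=c_j$.

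Given the $k$-intervals, group them into batches of $m$. A batch is *good* if all its members have $c(I)\ge1-\delta$, where $\delta>0$ is a small constant depending on $\lambda$, $d$, and $s$. A $(k+1)$-interval $I'$ runs to the end of the first good batch. Let $u$ be the product of the $c(I)$ before that batch, with $u=1$ if there are none, and let

$$h=(3\lambda)^d\sum_{I\text{ in the good batch}}(1-c(I))\le(3\lambda)^dm\delta .$$

We claim that we may take

$$c(I')=(1-h^2)\big(1-(1-u)^b\big).\tag{A5}$$

A filled $(k+1)$-box contains $b+1$ filled $k$-boxes at mutual distance at least five, as one sees by sorting their indices modulo 5. The number of these whose trials all succeed before the good batch dominates a binomial $(b+1,u)$ variable $X$.

During the good batch, run trials at all filled $k$-boxes in the region $Q$ formed by the $3^d$ target $(k+1)$-boxes. These trials use only permitted sites. The probability that some trial fails is at most $h$. The probability that two trials fail, either in different intervals or at distance five or more, is at most $h^2$.

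If one of the $b+1$ boxes has survived and no trial fails, all $k$-boxes of $Q$ are filled after $2\lambda$ intervals and remain so. Suppose instead that two have survived, and that all failures occur in one interval and in a set of diameter at most four. If that interval is in the first half of the batch, one survivor passes through it, and the second half fills $Q$. If it is in the second half, $Q$ was already filled and loses at most $5^d\le\lambda^d/2$ boxes. In each case the $(k+1)$-level trial succeeds. Its success probability is therefore at least

$$(1-h)\text{Prob}(X=1)+(1-h^2)\text{Prob}(X\ge2)\ge(1-h^2)\big[1-\text{Prob}(X=0)-h\,\text{Prob}(X=1)\big].$$

For $\delta$ small we have $h(b+1)\le1$, and the bracket is at least $1-(1-u)^b$. This proves the claim.

We draw two consequences from (A5). First, for $\delta$ small,

$$\text{if }1-c(I)\le x\le\delta\text{ throughout the first batch, then }1-c(I')=h^2\le x^{3/2}.\tag{A6}$$

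Second, put $e_k=Ec(I)^{-s}-1$ for a $k$-interval $I$. There is a $C_0\ge1$ depending only on $d$ and $s$, and an $e^*>0$ depending also on $\lambda$, such that

$$e_k\le e^*\ \Longrightarrow\ e_{k+1}\le C_0\lambda^{1-ds}e_k.\tag{A7}$$

To prove (A7), we use the inequality

$$\big(1-(1-u)^b\big)^{-s}-1\le C_sb^{-s}(u^{-s}-1),$$

where $C_s$ denotes constants depending only on $s$. If $bu\le1$, this follows from $1-(1-u)^b\ge bu/2$ and $u\le\frac12$. If $bu>1$, the left side is at most $C_s(1-u)e^{-bu/2}\le C_s(1-u)(bu)^{-s}$, while $u^{-s}-1\ge\min\{s,1\}(1-u)u^{-s}$.

Since $c^{-s}-1\ge s(1-c)$, for small $\delta$ the quantity $(1-h^2)^{-s}-1$ is at most one, and at most $b^{-s}\sum(c(I)^{-s}-1)$, summed over the good batch. Hence

$$c(I')^{-s}-1\le C_sb^{-s}(U^{-s}-1),$$

where $U$ is the product of all the $c(I)$ in $I'$. Let $W$ be the product of $c(I)^{-s}$ over one batch, so that $EW=(1+e_k)^m$. Then

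$$E[W;\text{not good}]\le EW-1+me_k/(s\delta)\le\tfrac12$$

if $e_k$ is small. In particular $I'$ is finite almost surely. Summing a geometric series gives

$$EU^{-s}-1=\frac{EW-1}{1-E[W;\text{not good}]}\le4me_k .$$

Since $m=4\lambda$ and $b\ge\lambda^d/(4\cdot5^d)$, this proves (A7).

Finally we describe the *ascent* from a single site $v$. For $k=0,1,\dots$ in turn, form $m$ fresh $k$-intervals from the unused layers, and run trials at all filled $k$-boxes in the $(k+1)$-box containing $v$. There are at most $m\lambda^d$ trials at each level. If none fails, that $(k+1)$-box ends up filled.

**Step 5. Proof of (a).** Since $ds>1$, choose $\lambda$ with $C_0\lambda^{1-ds}\le\frac12$. By (A3) and (A7), $e_k\le2^{-k}e_0$, and $e_0\to0$ as $M\to\infty$. The ascent fails with probability at most $m\lambda^d\sum_ke_k/s<1$.

Let $\Pi(c_1,c_2,\dots)$ be the conditional probability that the backward process from one site never dies. We have shown that $\Pi>0$ with positive probability. Since $\Pi(c_1,c_2,\dots)\ge c_1\Pi(c_2,\dots)$, ergodicity implies that $\Pi>0$ almost surely.

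Each patch is initially occupied with probability at least one-half. By Step 3 and (A4), the aggregate share of $i$ after round $j$ is at least

$$S_j=\tfrac12K^{-4}\,\Pi(c_j,c_{j-1},\dots)>0.$$

Throughout round $j+1$ it is at least $S_j(1-\alpha)^{\tau_{j+1}}$. The sequence $(S_j,\tau_{j+1})$ is stationary and ergodic. So the upper frequency of dates with share below $\delta'$ is at most

$$E[\tau_1;\ S_0(1-\alpha)^{\tau_1}<\delta']\,/\,E\tau_1,$$

which tends to zero with $\delta'$.

**Step 6. Proof of (b).** Choose $\zeta>0$ with $16\zeta<s-\max\{0,a(1-ds)\}$, and fix $\xi\in(0,\zeta)$. Let $k$ be the largest integer such that all patches in the $k$-boxes within distance two of the origin's $k$-box lie in $B(L)$. Then $L/C\le\lambda^k\le L$. If $\lambda$ is fixed large enough, (A3), (A7), and induction give

$$e_j\le C_0^k\max\{1,\lambda^{k(1-ds)}\}\,e_0\le M^{-16\zeta}\quad(j\le k),\qquad 8^k\le M^{\xi/4}.$$

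Call an interval *safe* if $1-c(I)\le M^{-H}$, where $H=ad+9\zeta$. Each interval of level $j\le k$ is safe with probability $1-O(M^{-8\zeta})$. To see this, fix $j_0$ with $8\zeta(3/2)^{j_0}\ge H$. If $j\ge j_0$, then by (A6) it suffices that the first $m^{j_0}$ intervals of level $j-j_0$ have $1-c(I)\le M^{-8\zeta}$, and Markov's inequality applies. If $j<j_0$, use (A6) and the second part of (A3).

Fix $J\in[T/(2K),T]$. From each patch that meets $B(4L)$, run the backward process from layer $J$. First ascend to level $k$. Then use one trial per $k$-interval to move, in at most $C$ steps, to the origin's $k$-box. Then repeat trials at that box until $J$ layers have been used.

Each $k$-interval has at least $m^k$ layers, so this plan involves at most $CM^\xi$ intervals. They are the same for all starting patches. They are all safe, and all of the $O(L^dM^\xi)$ trials succeed, with probability $1-O(M^{-7\zeta})$.

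We must check that the origin's box is reached within $J$ layers. The $n$th batch of an interval is needed with probability at most $(CM^{-16\zeta})^{n-1}$, independently of its own length. By Minkowski's inequality, for each fixed $\theta\ge1$ and large $M$, the $\theta$-norm of the length of an interval grows by a factor of at most $2m$ per level. The number of layers used in reaching the origin's box thus has $\theta$-norm at most $C(2m)^k\le CLM^{\xi/4}$. Since $\theta$ is arbitrary, it exceeds $T/(2K)$ with negligible probability.

When the plan works, $D_J$ contains a patch inside $B(L)$, and that patch belongs to $O_0$. By (A4) and Step 3, $i$ is established in $B(4L)$ after round $J$ with probability $1-O(M^{-7\zeta})$. The expected number of $J\in[T/(2K),T]$ for which this fails is $O(LM^{-6\zeta})$. So that number exceeds $L/(8K)$ with probability $O(KM^{-6\zeta})$.

Except with negligible probability, each of the first $T$ rounds lasts at most $K$ periods. Then at least $L/(2K)-2$ rounds end in $[T-L,T-L/2]$, and their indices lie in $[T/(2K),T]$. Part (b) follows. QED

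*Proof of Theorem 4.* Since $G_\infty>1$, we can choose $s>0$ and $\omega_0>0$ with $(1-\omega_0)^{-s}\Lambda_f(s)<1$. Fix $\omega<\omega_0$ and either technology, and write $y$ for its aggregate share. Given the shocks, $y$ is deterministic. Formula (1) holds with $\bar z$ replaced by $(1-\omega)\bar z+\omega y$. Hence Step 1 and (A2) hold with $(1-\omega)\gamma_t$ in place of $\gamma_t$.

Define rounds as in Step 2, but with $n_0=K$. Suppose a round starts with aggregate share $y$. In its first period each player independently chooses the technology with probability at least $\chi\omega y$. So the central village of a patch contains a user with probability at least $\min\{1,My\}/C$, and in that event $\psi(Y_0/n_0)\ge1/(2K)$. By (A2) and the last part of the round, the aggregate share at the end satisfies

$$y'\ge c\,K^{-6}\min\{1,My\}.$$

Here $E[-\log c]\le C$, because $Er^{-s}\le1/(1-\rho)$ and $E\nu=O(\log M)$.

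Let $Z_j=\max\{0,-\log(My)\}$ after round $j$. Then $Z_0=0$ and $Z_j\le\max\{0,Z_{j-1}+X_j\}$, where the variables $X_j=6\log K-\log c_j-\log M$ are i.i.d. with negative mean. Extend them to all integer $j$. Then $Z_j$ is bounded by

$$Z_j^*=\sup_{n\ge0}(X_j+\dots+X_{j-n+1}),$$

which is finite, stationary, and ergodic. The end of Step 5 applies with $S_j=e^{-Z_j^*}/M$. QED

## APPENDIX 2: PROOF OF LEMMA 2

We first make $f$ rare. Since $\Lambda_f(s)>1$ and $\gamma_+>1$, we have $\gamma_-<1$. Equivalently, $\Delta=1/(N+1)-q^->0$. For $1\le k\le N$,

$$\pi_k^+\ge q^+\ge\frac{k}{N+1}+\Delta .$$

The rule that chooses $g$ with probability $q^+$ after every mixed sample is increasing in $k$. So if the shock favors $g$, and $g$ has share at least $x$ in every village of a neighborhood, its expected share at the center next period is at least $x+\alpha\Delta x(1-x)$.

Require $O(\log K)$ consecutive shocks that favor $g$, an event of probability $M^{-o(1)}$. By (2), except with negligible conditional probability, they reduce the share of $f$ to at most $1/K$ throughout $B(3L+2K)$.

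We next remove $f$. Restart the clock, let $\gamma_t$ be the growth factor of $f$, and choose $\epsilon>0$ so that $\bar\gamma_t=(1+\epsilon)^2\gamma_t$ has $E\bar\gamma^{-s}>1$. For a block of $n$ periods, let $P_j$ be the probability that exactly $j$ shocks favor $g$, and let $\Gamma_j$ be the resulting product of the $\bar\gamma_t$. For a large fixed $n$,

$$\sum_{j=0}^nP_j\Gamma_j^{-s}=(E\bar\gamma^{-s})^n>n+1.$$

So some $j$ has $P_j>\Gamma_j^s$, and hence $\Gamma_j<1$.

Let $J$ be the least integer with $\Gamma_j^JM|B(4L)|\le\frac14$. Require each of the next $J=O(\log M)$ blocks to have exactly $j$ shocks favoring $g$. This event has probability at least $\Gamma_j^{sJ}\ge M^{-s(1+ad)}/C$. Condition on such a sequence of shocks.

Let $\mathcal E_t$ be the event that, at each date $t'\le t$, the share of $f$ throughout $B(3L+2K-t')$ is at most $1/K$ times the product of the $\bar\gamma$'s since the start of the current block. These products lie in $[1/C,C]$. On $\mathcal E_t$, therefore, $\mu$ is at most $1+\epsilon$ times the linear part of (1) throughout $B(3L+2K-t-1)$. By (2) and $\Gamma_j<1$, the event $\mathcal E_{nJ}$ fails with negligible probability. Moreover,

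$$\max_{v\in B(3L+2K-t)}E[z_t(v);\mathcal E_t]$$

is multiplied by at most $\bar\gamma_t$ in period $t$.

Thus the expected number of $f$-users left in $B(3L+K)$, on $\mathcal E_{nJ}$, is at most $\frac14$. That cube is then solid with conditional probability at least one-half. The two stages together take fewer than $K$ periods, so in that case $B(3L)$ is solid $K$ periods after the start. QED

## APPENDIX 3: PROOF OF LEMMA 3

The argument repairs isolated errors at the next larger scale, as in Gács and Reif [1988]. Here $C$ depends only on $d$. Put $L_0=L$ and

$$A_k=2^kA,\qquad n_k=4A_k,\qquad T_k=A_kL_k,\qquad L_{k+1}=n_kL_k.$$

Then $L_{k+1}=4T_k$ and $T_{k+1}=2n_kT_k$.

Say that a solid cube of radius $L_k$ *doubles* if the concentric cube of radius $2L_k$ is solid $T_k$ periods later and, when $k\ge1$, the concentric cube of radius $L_k/2$ stays solid in the meantime. Let $\delta_k$ be the largest probability, over configurations, that it fails to double. Put $y_k=A_k^{2d+2}\delta_k$, so that $y_0\le y$.

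A solid cube $B(R)$ with $L_k\le R\le3L_{k+1}$ is the union of at most $Cn_k^d$ cubes of radius $L_k$, including the central one. Call a step of $T_k$ periods successful if all of them double. A step fails with conditional probability at most $Cn_k^d\delta_k$. After a success $B(R+L_k)$ is solid, and in every case $B(R-T_k)$ is solid throughout the step.

Start with $R=L_{k+1}$ and take $2n_k$ steps. If at most one fails, the solid radius never falls below $L_{k+1}-2T_k=L_{k+1}/2$, and it ends at least at

$$L_{k+1}+(2n_k-1)L_k-T_k\ge2L_{k+1}.$$

Hence $\delta_{k+1}\le(Cn_k^{d+1}\delta_k)^2$, which gives $y_{k+1}\le Cy_k^2$. If $C_d$ is large enough, it follows that $y_k\le2^{-k}y$.

Now let stage $k$ consist of $n_k$ steps of length $T_k$, starting from a solid $B(L_k)$. All its steps succeed with probability at least $1-Cy_k$. In that case the stage ends with $B(L_{k+1})$ solid, and for $k\ge1$ the cube $B(L_k/2)$ is solid throughout. So from a solid cube of radius $L_k$, with probability at least $1-C2^{-k}y$, stage $k$ and all later stages succeed and every village is eventually solid forever.

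Stage 0 lasts $4A^2L$ periods, which gives the statement about village 0. The random initial configuration almost surely contains a solid cube of radius $L_k$ for every $k$. Centering the construction on these cubes and letting $k\to\infty$ proves efficient social learning. QED

## REFERENCES

Bala, Venkatesh, and Sanjeev Goyal, "Learning from Neighbours," *Review of Economic Studies*, LXV (1998), 595–621.

Banerjee, Abhijit, and Drew Fudenberg, "Word-of-Mouth Learning," *Games and Economic Behavior*, XLVI (2004), 1–22.

Benaïm, Michel, and Sebastian Schreiber, "Persistence and Extinction for Stochastic Ecological Models with Internal and External Variables," *Journal of Mathematical Biology*, LXXIX (2019), 393–431.

Bramson, Maury, and David Griffeath, "On the Williams-Bjerknes Tumour Growth Model I," *Annals of Probability*, IX (1981), 173–85.

Celis, L. Elisa, Peter Krafft, and Nisheeth Vishnoi, "A Distributed Learning Dynamics in Social Groups," arXiv:1705.03414, 2017.

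Chatterjee, Kalyan, and Susan Xu, "Technology Diffusion by Learning from Neighbours," *Advances in Applied Probability*, XXXVI (2004), 355–76.

Durrett, Richard, and Simon Levin, "The Importance of Being Discrete (and Spatial)," *Theoretical Population Biology*, XLVI (1994), 363–94.

Ellison, Glenn, and Drew Fudenberg, "Rules of Thumb for Social Learning," *Journal of Political Economy*, CI (1993), 612–43.

Ellison, Glenn, and Drew Fudenberg, "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics*, CX (1995), 93–125.

Gács, Peter, and John Reif, "A Simple Three-Dimensional Real-Time Reliable Cellular Array," *Journal of Computer and System Sciences*, XXXVI (1988), 125–47.

Hilário, Marcelo, Marcos Sá, Remy Sanchis, and Augusto Teixeira, "A New Proof for Percolation Phase Transition on Stretched Lattices," arXiv:2311.14644, 2023.

Kesten, Harry, Vladas Sidoravicius, and Maria Eulália Vares, "Oriented Percolation in a Random Environment," *Electronic Journal of Probability*, XXVII (2022); arXiv:1207.3168.

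Lazarsfeld, John, and Dan Alistarh, "Simple Opinion Dynamics for No-Regret Learning," arXiv:2306.08670, 2023.

Lewontin, Richard, and Dan Cohen, "On Population Growth in a Randomly Varying Environment," *Proceedings of the National Academy of Sciences*, LXII (1969), 1056–60.

Vojta, Thomas, and José Hoyos, "Infinite-Noise Criticality: Nonequilibrium Phase Transitions in Fluctuating Environments," *Europhysics Letters*, CXII (2015), 30002.
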